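\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\complex}{{\mathbb C}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\size}[1]{\left| #1 \right|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\tr}{{\mathrm{Tr}}}
\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\id}{{\mathrm{id}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
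\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\fG}{{\mathfrak G}}
\newcommand{\fH}{{\mathfrak H}}
\newcommand{\sE}{{\mathsf E}}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\sI}{{\mathsf I}}
\newcommand{\sS}{{\mathsf S}}
\newcommand{\cra}{{\mathsf a}}
\newcommand{\crb}{{\mathsf b}}
\newcommand{\rL}{{\mathrm L}}
\newcommand{\eps}{\varepsilon}

\title{{\bf Redistributing approximate quantum Markov chains\\
with constant or no communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Quantum Substate Theorem lets us compress a single quantum
  message to a length governed by the information it carries. We study
  the conditional version of this problem, in which the receiver has
  quantum side information. The task is to redistribute one copy of a
  known finite dimensional pure state with conditional mutual
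  information at most~$\delta$, using one message and any finite
  amount of shared entanglement. We prove that with~$q$ qubits of
  communication, for every~$q$ above an absolute constant, the worst
  case infidelity is~$\Theta(\min\{1,\delta/q\})$. In particular, a
  fixed number of qubits gives infidelity~$O(\delta)$ in every
  dimension. With no communication, the worst case infidelity still
  tends to zero with~$\delta$, but exponentially more slowly: it
  is~$1/\log^2(1/\delta)$, up to a factor~$O(\log\log(1/\delta))$.
  These results give a dimension-free operational form of the
  structure theorem for quantum Markov chains. They also show that, up
  to a constant factor in the error, Fawzi--Renner recovery can be
  done with a catalyst and a bounded number of Kraus operators, but in
  general not with one Kraus operator.
\end{abstract}

\section{State redistribution and approximate Markov chains}
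\label{sec-intro}

Consider a pure state~$\psi$ of four finite dimensional
registers~$R,A,B,C$. Alice holds~$AC$, Bob holds~$B$, and neither has
access to~$R$. In \emph{state redistribution\/} they know~$\psi$ and
wish to move~$C$ to Bob while preserving the joint state. In
a~$q$-qubit protocol, they start with an additional finite dimensional
entangled state of their choice. Alice applies a quantum channel to
her registers and sends~$q$ qubits, and Bob applies a quantum channel
to his registers and the message. The \emph{error\/} of the protocol
is~$1 - \bra{\psi} \phi \ket{\psi}$, where~$\phi$ is the final state
of~$RABC$. Let~$\eps_q(\psi)$ be the infimum of the error over
all~$q$-qubit protocols. We allow~$q = 0$, and we do not charge for
entanglement or local computation.

Write~$\rho_B, \rho_{BC}, \dotsc$ for the marginals of~$\psi$,
and~$\sS$ for entropy and relative entropy, in natural units. Fidelity
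is~$\sF(\rho,\sigma) \defeq \| \sqrt{\rho} \sqrt{\sigma} \|_1^2$.
Devetak and Yard~\cite{DY08} showed that the cost per copy of
redistributing many copies of~$\psi$ is half the \emph{conditional
  mutual information\/}
\[
\sI(R:C|B) \quad \defeq \quad
  \sS(\rho_{RB}) + \sS(\rho_{BC}) - \sS(\rho_B) - \sS(\rho_{RBC}) \enspace.
\]
We ask what this quantity guarantees for a single copy, with no
restriction on the dimensions.
\begin{definition}[Worst case error]
For an integer~$q \geq 0$ and~$\delta > 0$, let
\[
\sE_q(\delta) \quad \defeq \quad
  \sup \set{ \eps_q(\psi) \;:\; \sI(R:C|B) \leq \delta } \enspace,
\]
where~$\psi$ ranges over pure states of registers of all finite
dimensions.
\end{definition}

When Bob has no side information, there are two standard tools for
such questions. The first is the Quantum Substate Theorem of Jain,
Radhakrishnan, and Sen~\cite{JRS09}. In the form due to Jain and
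Nayak~\cite{JN12}, it provides a state~$\rho'$
with~$\sF(\rho',\rho) \geq 1-\eps$ and~$(1-\eps) \rho' \preceq
2^{d/\eps} \sigma$, where~$d$ is the observational divergence
of~$\rho$ and~$\sigma$, which is at most~$\sS(\rho\|\sigma)/\ln 2 + 1$.
It leads to the compression of messages at a cost proportional to
their information content~\cite{JRS05}. The second tool removes a
message that carries very little information. If~$B$ is trivial, then
the inequality~$\sF(\rho_{RC}, \rho_R \otimes \rho_C) \geq
e^{-\sI(R:C)}$ and the Uhlmann theorem give~$\eps_0(\psi) \leq
\sI(R:C)$. This kind of argument underlies round
elimination~\cite{KNTZ07}. Neither tool applies directly to
conditional mutual information, which is a difference of relative
entropies.

States with~$\sI(R:C|B) = 0$, the \emph{quantum Markov chains\/}, are
described by the structure theorem of Hayden, Jozsa, Petz, and
Winter~\cite{HJPW04}. Together with embezzlement~\cite{vDH03}, it
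implies that~$\eps_0(\psi) = 0$ for these states
(see~\cite[Section~1]{ABJNT23}). However, states with arbitrarily small
conditional mutual information can be far from all Markov
chains~\cite{CSW12}. Fawzi and Renner~\cite{FR15} proved that one
property does survive: there is a channel~$\cR$ from~$B$ to~$BC$
with~$\sF(\cR(\rho_{RB}), \rho_{RBC}) \geq e^{-\sI(R:C|B)}$. This does
not by itself give a protocol. The channel discards a large
environment that is correlated with its output, and Alice still holds
the original register~$C$.

One-shot protocols for redistribution have been designed by many
authors~\cite{BCT16,DHO16,ADJ17,AJW18,ABJNT23}, with costs expressed
through smooth entropies and related quantities. The closest in spirit
is that of Anshu, Bab Hadiashar, Jain, Nayak, and
Touchette~\cite{ABJNT23}, whose cost is a measure of distance from
Markov chains plus~$O(\log (1/\eps))$ for error~$\eps$. A recent
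preprint~\cite{Renyi26} relates the fidelity of redistribution to a
R\'enyi conditional mutual information. Touchette~\cite{Touchette15}
used one-shot redistribution to compress protocols in terms of their
information cost, but an error in that proof has been
reported~\cite[Section~1.3]{BN20}. We know of no bound in this
literature that depends only on~$\sI(R:C|B)$ and tends to zero with it
while the communication stays fixed.

Our first result determines the worst case error up to a constant
factor, as soon as the message is longer than an absolute constant.
\begin{theorem}
\label{thm-const}
There are absolute constants~$q_0 \geq 1$ and~$c_1$ such that for every
integer~$q \geq q_0$ and every~$\delta > 0$,
\[
\frac{1}{2} \min\set{1, \frac{\delta}{3q}}
  \quad \leq \quad \sE_q(\delta) \quad \leq \quad
  \frac{c_1 \delta}{q} \enspace.
\]
In particular, $q_0 + \lceil c_1\, \sI(R:C|B)/\eps \rceil$ qubits
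suffice to redistribute any~$\psi$ with error at most~$\eps$.
\end{theorem}
This is a conditional counterpart of the Jain--Nayak bound. As there,
the information is divided by the infidelity, and the additive term
stays bounded as~$\eps \to 0$. For Markov chains no message is needed,
and this too is stable.
\begin{theorem}
\label{thm-zero}
There is an absolute constant~$c_2$ such that for~$0 < \delta \leq
1/16$ and~$L = \ln(1/\delta)$,
\[
\sE_0(\delta) \quad \leq \quad \frac{c_2 \ln L}{L^2} \enspace.
\]
\end{theorem}
The case of trivial~$B$ suggests that the error should be a power
of~$\delta$. This is false, and Theorem~\ref{thm-zero} is optimal up
to the factor~$O(\ln L)$.
\begin{theorem}
\label{thm-converse}
For every~$n \geq 2$ there is a state~$\psi$, in which~$R$ and~$C$ are
single qubits and~$B$ consists of~$n$ qubits, such that
\[
\sI(R:C|B) \quad \leq \quad 4^{-n}
\qquad \text{and} \qquad
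\eps_0(\psi) \quad \geq \quad \frac{1}{110\, n^2} \enspace.
\]
\end{theorem}
Thus a constant number of qubits changes the worst case error
from~$L^{-2+o(1)}$ to~$\Theta(e^{-L})$. In
Corollary~\ref{cor-recovery} we derive the corresponding statements
for recovery maps.

For the two upper bounds, we first construct the operations of Alice
and Bob on a free Fock space, and then approximate them by random
matrices (Section~\ref{sec-free}). We use the generalized circular
systems of Shlyakhtenko~\cite{Shlyakhtenko97}. The idea of building
two-party strategies from them comes from the operator space
Grothendieck inequality of Pisier and Shlyakhtenko~\cite{PS02}, which
Regev and Vidick~\cite{RV14} related to embezzlement. The operators
that arise in this way are only close to isometries, with a defect
that depends on the message length and does not vanish with~$\delta$.
The main step towards Theorem~\ref{thm-const} is to remove the defect
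exactly, for both parties at once, while keeping the error linear
in~$\delta$ (Section~\ref{sec-const}). In Section~\ref{sec-zero} we
prove Theorem~\ref{thm-zero} by taking the sign of a semicircular
operator, and Theorem~\ref{thm-converse} by means of a chain of free
fermions. All constants hidden in the notation~$O(\cdot)$ are
absolute.

\section{Protocols based on free probability}
\label{sec-free}

Fix~$\psi$ with~$\sI(R:C|B) \leq \delta$. Let~$\cA_0 = A \otimes C$
and~$\cB_0 = B$ be the spaces of the two parties before the transfer,
and~$\cA_1 = A$ and~$\cB_1 = B \otimes C$ those after it. We
write~$\psi_i$ for~$\psi$ viewed as a vector in~$R \otimes \cA_i
\otimes \cB_i$. For~$i \in \set{0,1}$ and~$m \geq 1$, let
\[
\Delta_i(m) \quad \defeq \quad \inf
  \norm{ U (\psi_i \otimes \theta) - V (\psi_{1-i} \otimes \theta) } \enspace.
\]
The infimum is over finite dimensional spaces~$\cE \subseteq \cE'$,
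unit vectors~$\theta \in \cE \otimes \cE$, and isometries
\[
U : \cA_i \otimes \cE \to \cA_{1-i} \otimes \cE' \otimes \complex^m \enspace,
\qquad
V : \cB_{1-i} \otimes \cE \to \cB_i \otimes \cE' \otimes \complex^m \enspace,
\]
which act on the first and the second copy of~$\cE$, respectively.
Both vectors then lie in~$R \otimes \cA_{1-i} \otimes \cB_i \otimes
\cE' \otimes \cE' \otimes \complex^m$. For~$i = 0$, Alice may apply~$U$
and send~$\complex^m$, and Bob may apply a channel that has~$V^\dagger$
among its Kraus operators. Unit vectors at distance~$d$ have squared
overlap at least~$1-d^2$, so
\begin{equation}
\label{eq-error}
\eps_q(\psi) \quad \leq \quad \Delta_0(2^q)^2 \enspace.
\end{equation}
The quantity~$\Delta_i(m)$ is~$2$-Lipschitz in~$\psi$, entropy is
continuous, and the bounds we prove are continuous in~$\delta$. By
enlarging~$R$ and perturbing~$\psi$, we may therefore assume
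that~$\rho_{ABC}$ is invertible in the proofs of the upper bounds.

For~$z \in \complex$ and an orthonormal basis~$(\ket{c})$ of~$C$, define
\[
\alpha_c(z) \;=\; \rho_A^{-z} \bra{c} \rho_{AC}^{z} \;:\; \cA_0 \to \cA_1 \enspace,
\qquad
\beta_c(z) \;=\; \rho_{BC}^{z} \ket{c} \rho_B^{-z} \;:\; \cB_0 \to \cB_1 \enspace,
\]
and let~$W(z) = \sum_c \alpha_c(z) \otimes \beta_c(z) = \rho_A^{-z}
\rho_{BC}^z \rho_{AC}^z \rho_B^{-z}$. For real~$t$, define operators
on~$\cA_0 \oplus \cA_1$ and on~$\cB_0 \oplus \cB_1$ that exchange the
two summands:
\[
a_c(t) \;=\; \alpha_c(\ii t) + \alpha_c(\tfrac12 + \ii t)^\dagger \enspace,
\qquad
b_c(t) \;=\; \beta_c(\ii t)^\dagger + \beta_c(\tfrac12 + \ii t) \enspace.
\]
From~$\tr_C\, \rho_{AC} = \rho_A$ and~$\tr_C\, \rho_{BC} = \rho_B$ we get
\begin{equation}
\label{eq-column}
\sum_c a_c(t)^\dagger a_c(t) \;=\; \id \enspace, \qquad
\sum_c b_c(t)^\dagger b_c(t) \;=\; \id \enspace.
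\end{equation}
In particular, $\norm{W(\ii t)} \leq 1$. The two parties may nearly
imitate each other with these operators. The discrepancy is measured by
\[
h_i(t) \quad \defeq \quad \frac12 \sum_c
  \norm{ a_c(t) \psi_i - b_c(t) \psi_{1-i} }^2 \enspace,
  \qquad i \in \set{0,1} \enspace.
\]
The following lemma is the only place where the upper bounds use
entropy. Interpolation on a strip is familiar from the theory of
recovery maps~\cite{JRSWW18}, and Yang~\cite{Yang26} gives an identity
for the loss of relative entropy with the same two kernels.
\begin{lemma}
\label{lem-strip}
We have
\[
\int_\reals \frac{\pi\, h_0(t)}{\sinh^2 \pi t}\, dt
  + \int_\reals \frac{\pi\, h_1(t)}{\cosh^2 \pi t}\, dt
  \quad \leq \quad \delta \enspace.
\]
Consequently, $\int e^{-2\pi |t|} h_i(t)\, dt \leq \delta/\pi$
for~$i \in \set{0,1}$.
\end{lemma}
\begin{proof}
The function~$h(z) = 1 - \mathrm{Re} \bra{\psi} W(z) \ket{\psi}$ is
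harmonic, and is bounded on the strip~$0 \leq \mathrm{Re}\, z \leq
1/2$. By Eq.~\eqref{eq-column}, $h(\ii t) = h_0(t)$ and~$h(\frac12 +
\ii t) = h_1(t)$. For~$0 < x < 1/2$, the Poisson formula for the strip
reads
\[
h(x) \quad = \quad
  \int \frac{h_0(t) \sin 2\pi x}{\cosh 2\pi t - \cos 2\pi x}\, dt
  + \int \frac{h_1(t) \sin 2\pi x}{\cosh 2\pi t + \cos 2\pi x}\, dt \enspace.
\]
We have~$h(0) = 0$, and the derivative of~$h$ at~$0$ along the real
axis is~$\sS(\rho_{AC}) + \sS(\rho_{BC}) - \sS(\rho_A) - \sS(\rho_B)$.
This equals~$\sI(R:C|B)$, as~$\psi$ is pure. Divide by~$x$, let~$x \to
0$, and apply the Fatou lemma.
\end{proof}

Next we describe the shared entanglement. Let~$\cK = L^2(\reals;
\complex^m \otimes C)$, and let~$\cF = \bigoplus_{n \geq 0}
\cK^{\otimes n}$ be the full Fock space, with vacuum vector~$\Omega$.
Let~$l(k) v = k \otimes v$ and~$r(k) v = v \otimes k$ be the left and
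right creation operators. Call a vector valued function~$k$
on~$\reals$ \emph{admissible\/} if~$e^{|\omega|/2} k(\omega)$ is
square integrable. For such a function, let
\[
k^\sharp(\omega) \;=\; e^{\omega/2}\, \overline{k(-\omega)} \enspace, \qquad
k^\flat(\omega) \;=\; e^{-\omega/2}\, \overline{k(-\omega)} \enspace,
\]
with conjugation in the standard basis. Let~$\fG$ and~$\fH$ be the
unital~$C^*$-algebras generated, respectively, by the operators
\[
G(k) \;=\; l(k) + l(k^\sharp)^\dagger \qquad \text{and} \qquad
H(k) \;=\; r(k) + r(k^\flat)^\dagger \enspace,
\]
for admissible~$k \in \cK$. Put~$\Psi_i = \psi_i \otimes \Omega$. The
next lemma allows us to treat~$\Omega$ as a shared state, on which
Alice acts through~$\fG$ and Bob through~$\fH$. The matrix model is a
variant of those in Refs.~\cite{Voiculescu91,Shlyakhtenko97,PS02}.
\begin{lemma}
\label{lem-finite}
Let~$X_j \in \rL(\cA_i, \cA_{1-i}) \otimes \fG$ and~$Y_j \in
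\rL(\cB_{1-i}, \cB_i) \otimes \fH$ for~$1 \leq j \leq m$, where~$\rL$
denotes the space of linear maps. Then
\begin{align*}
\Delta_i(m) \quad \leq \quad &
  \Big\| \Big( \id - \sum_j X_j^\dagger X_j \Big) \Psi_i \Big\|
  + \Big\| \Big( \id - \sum_j Y_j^\dagger Y_j \Big) \Psi_{1-i} \Big\| \\
  & + \Big( \sum_j \norm{ X_j \Psi_i - Y_j \Psi_{1-i} }^2 \Big)^{1/2} \enspace.
\end{align*}
\end{lemma}
\begin{proof}
First suppose that~$\Omega$ is replaced by a unit vector in a finite
dimensional space~$\cE \otimes \cE$, and~$\fG, \fH$ by the operators
on the two factors. Let~$X = \sum_j X_j \otimes \ket{j}$. For large
enough~$\cE'$ we may write~$X = U \size{X}$ with~$U$ an isometry. Then
\[
\norm{(U - X) \Psi_i} \quad = \quad \norm{(\id - \size{X}) \Psi_i}
  \quad \leq \quad \| (\id - X^\dagger X) \Psi_i \| \enspace.
\]
The same holds for the~$Y_j$, and the inequality follows. It remains
to approximate its right hand side by finite dimensional instances.

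Fix a mesh~$\eta > 0$. Let~$e_p \in \cK$ range over the products of a
standard basis vector with the normalized indicator function of an
interval~$[s_p, s_p + \eta)$, where~$s_p \in \set{0, \eta, 2\eta,
\dotsc}$. Let~$e'_p(\omega) = e_p(-\omega)$, and
\[
G_p \;=\; l(e_p) + e^{-s_p/2}\, l(e'_p)^\dagger \enspace, \qquad
H_p \;=\; r(e_p) + e^{s_p/2}\, r(e'_p)^\dagger \enspace.
\]
If the step function~$\sum_p (x_p e_p + x'_p e'_p)$ approximates~$k$
in the norm~$\| e^{|\omega|/2} k \|_2$ and~$\eta$ is small,
then~$\sum_p (x_p G_p + x'_p e^{s_p/2} G_p^\dagger)$ and~$\sum_p (x_p
H_p + x'_p e^{-s_p/2} H_p^\dagger)$ approximate~$G(k)$ and~$H(k)$ in
operator norm. So we may assume that the~$X_j$ and~$Y_j$ are
polynomials, with matrix coefficients, in finitely many~$G_p,
G_p^\dagger$ and~$H_p, H_p^\dagger$, respectively. The square of each
of the three terms is then a linear combination of joint moments of
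these operators in the state~$\Omega$.

Since~$[l(k), r(k')] = 0$ and~$[l(k)^\dagger, r(k')] = \ip{k}{k'}
\ket{\Omega}\bra{\Omega}$, each~$G_p$ commutes with every~$H_{p'}$
and~$H_{p'}^\dagger$. Moreover,
\begin{equation}
\label{eq-mirror}
H_p \Omega \;=\; G_p \Omega \enspace, \qquad
H_p^\dagger \Omega \;=\; e^{s_p}\, G_p^\dagger \Omega \enspace.
\end{equation}
These relations reduce every joint moment to a moment of the~$G_p$ and
their adjoints. Such a moment is a sum over the non-crossing pairings
of the word. A pair~$(G_p^\dagger, G_p)$, in this order, contributes
the factor~$1$, a pair~$(G_p, G_p^\dagger)$ contributes~$e^{-s_p}$,
and any other pair contributes~$0$.

Now let~$\cE = \bigoplus_{n=1}^N \complex^{d_n}$ with~$d_n = \lceil d
e^{\eta n} \rceil$, and let~$\tau$ be the state on~$\cE$ whose
eigenvalue on block~$n$ is proportional to~$e^{-\eta n}$. Let~$g_p$ be
independent random matrices that map block~$n$ to block~$n' = n +
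s_p/\eta$, if it exists, with independent centred complex Gaussian
entries of variance~$1/d_{n'}$. All other entries are zero.
Then~$\tau g_p \tau^{-1} = e^{-s_p} g_p$. Identify~$\cE \otimes \cE$
with the matrices on~$\cE$. Replace~$\Omega$ by~$\tau^{1/2}$, $G_p$ by
left multiplication with~$g_p$, and~$H_p$ by right multiplication
with~$e^{s_p/2} g_p$. The commutation relations and
Eq.~\eqref{eq-mirror} hold exactly, so we need only compare the moments
of the~$g_p$ in the state~$\tau$ with those of the~$G_p$.

By the Gaussian Wick formula, the expected normalized trace of a word
on block~$n$ is a sum over pairings. For fixed~$N$ all the~$d_n$ are of
order~$d$, so by the genus expansion the crossing pairings vanish
as~$d \to \infty$. A non-crossing pairing is evaluated by repeatedly
removing adjacent pairs, using~$\mathbb{E}\, g_p^\dagger g_p = \id$ on
block~$n$ and~$\mathbb{E}\, g_p g_p^\dagger = (d_n/d_{n'})\, \id \to
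e^{-s_p}\, \id$ on block~$n'$. This gives the Fock space value, except
for a number of blocks near the two ends that is independent of~$N$.
For those blocks the limit is a part of the same sum. The weight of
each block under~$\tau$ tends to~$1/N$. Hence the expected moments
converge as~$d \to \infty$ and then~$N \to \infty$. The finite
dimensional inequality holds for every sample. We take expectations,
bound each term by its root mean square, and pass to the limit.
\end{proof}

We now attach the operators~$a_c, b_c$ to the creation operators. We
use the Fourier transform~$\hat f(t) = (2\pi)^{-1/2} \int f(\omega)
e^{-\ii \omega t} d\omega$. For~$f \in L^2(\reals;\complex^m)$,
let~$\cra(f)$ be the operator on~$(\cA_0 \oplus \cA_1) \otimes \cF$
that adds a particle on the left. In terms of the Fourier variable~$t$
and the index~$c$ of the new particle, it maps~$v$ to~$\hat f(t)
\otimes a_c(t) v$. Similarly, $\crb(f)$ acts on~$(\cB_0 \oplus \cB_1)
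\otimes \cF$, adds a particle on the right, and maps~$v$ to~$b_c(t) v
\otimes \hat f(t)$. By Eq.~\eqref{eq-column},
\begin{equation}
\label{eq-toeplitz}
\cra(f)^\dagger \cra(g) \;=\; \ip{f}{g}\, \id \enspace, \qquad
\crb(f)^\dagger \crb(g) \;=\; \ip{f}{g}\, \id \enspace.
\end{equation}
For~$\xi = f_1 \otimes \dotsb \otimes f_n$ with admissible~$f_k$,
define the \emph{Wick products\/}
\begin{align*}
X(\xi) \quad & = \quad \sum_{k=0}^n \cra(f_1) \dotsm \cra(f_k)\,
  \cra(f_{k+1}^\sharp)^\dagger \dotsm \cra(f_n^\sharp)^\dagger \enspace, \\
Y(\xi) \quad & = \quad \sum_{k=0}^n \crb(f_n) \dotsm \crb(f_{k+1})\,
  \crb(f_k^\flat)^\dagger \dotsm \crb(f_1^\flat)^\dagger \enspace,
\end{align*}
and extend them linearly, with~$X(1) = \id$ and~$Y(1) = \id$.

We regard a tensor of degree~$n$ as a function from~$\reals^n$
to~$(\complex^m)^{\otimes n}$. For~$\omega \in \reals^n$,
let~$\Sigma\omega$ be the sum of its coordinates,
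and~$\tilde\omega = (-\omega_n, \dotsc, -\omega_1)$.
Set~$\xi^\sharp(\omega) = e^{\Sigma\omega/2}\,
\overline{\xi(\tilde\omega)}$ and~$\xi^\flat(\omega) =
e^{-\Sigma\omega/2}\, \overline{\xi(\tilde\omega)}$, where the order of
the factors~$\complex^m$ is also reversed. For~$\xi, \zeta$ of
degrees~$n,p$, and~$0 \leq k \leq \min\set{n,p}$, define
\[
(\xi *_k \zeta)(\omega',\omega'') \;=\; \int_{\reals^k} e^{\Sigma\nu/2}\,
  \xi(\omega', \tilde\nu)\, \zeta(\nu, \omega'')\, d\nu \enspace,
\qquad \xi * \zeta \;=\; \sum_k \xi *_k \zeta \enspace.
\]
Here the two~$\complex^m$ indices that belong to each integration
variable are set equal and summed. Finally, let~$u(\omega) = \max_{0
\leq k \leq n} \left( - \omega_{k+1} - \dotsb - \omega_n \right) \geq
0$, and define the weights
\[
w_A(\omega) \;=\; (1 + \norm{\omega}_\infty)\, e^{u(\omega)/2} \enspace, \qquad
w_B(\omega) \;=\; e^{\Sigma\omega/2}\, w_A(\omega) \enspace.
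\]
Both are at least~$1$. The next lemma is the standard free Wick
calculus, with a weighted form of the Haagerup--Bo\.zejko
inequality~\cite{Bozejko99}.
\begin{lemma}
\label{lem-wick}
For~$w \in \set{w_A, w_B}$ and homogeneous~$\xi,\zeta$, with~$\xi$ of
degree~$n$,
\begin{gather}
\label{eq-contract}
\norm{w \cdot (\xi *_k \zeta)}_2 \;\leq\; \norm{w \xi}_2 \norm{w \zeta}_2 \enspace,
\quad \| w_A \xi^\sharp \|_2 \;=\; \norm{w_A \xi}_2 \enspace,
\quad \| w_B \xi^\flat \|_2 \;=\; \norm{w_B \xi}_2 \enspace, \\
\label{eq-opnorm}
\norm{X(\xi)} \;\leq\; (n+1) \norm{w_A \xi}_2 \enspace, \qquad
\norm{Y(\xi)} \;\leq\; (n+1) \norm{w_B \xi}_2 \enspace.
\end{gather}
So~$X$ and~$Y$ extend to the respective weighted~$L^2$ spaces. They
take values in~$\rL(\cA_0 \oplus \cA_1) \otimes \fG$ and~$\rL(\cB_0
\oplus \cB_1) \otimes \fH$, they exchange the two summands when~$n$ is
odd, and
\begin{gather*}
X(\xi * \zeta) \;=\; X(\xi) X(\zeta) \enspace, \qquad
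X(\xi^\sharp) \;=\; X(\xi)^\dagger \enspace, \\
Y(\xi * \zeta) \;=\; Y(\zeta) Y(\xi) \enspace, \qquad
Y(\xi^\flat) \;=\; Y(\xi)^\dagger \enspace.
\end{gather*}
\end{lemma}
\begin{proof}
We claim that~$\Sigma\nu + u(\omega',\omega'') \leq
u(\omega',\tilde\nu) + u(\nu,\omega'')$. Consider a suffix
of~$(\omega',\omega'')$ that attains the maximum
in~$u(\omega',\omega'')$. If it lies within~$\omega''$,
then~$u(\omega',\omega'') \leq u(\nu,\omega'')$, and~$\Sigma\nu \leq
u(\omega',\tilde\nu)$. Otherwise it is~$(\mu,\omega'')$ for a
suffix~$\mu$ of~$\omega'$. Then~$\Sigma\nu - \Sigma\mu \leq
u(\omega',\tilde\nu)$ and~$-\Sigma\omega'' \leq u(\nu,\omega'')$. This
proves the claim. For both weights it implies
\[
e^{\Sigma\nu/2}\, w(\omega',\omega'') \quad \leq \quad
  w(\omega',\tilde\nu)\, w(\nu,\omega'') \enspace,
\]
and the Cauchy--Schwarz inequality gives the first part of
Eq.~\eqref{eq-contract}. The other parts follow
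from~$u(\tilde\omega) = u(\omega) + \Sigma\omega$.

By Eq.~\eqref{eq-toeplitz}, the products~$\cra_I$ of a fixed number of
operators~$\cra(\cdot)$, taken over an orthonormal basis, are
isometries with orthogonal ranges. The~$k$th term of~$X(\xi)$
is~$\sum_{I,J} M_{IJ}\, \cra_I \cra_J^\dagger$, where the matrix~$M$
has Hilbert--Schmidt norm~$\| e^{-(\omega_{k+1} + \dotsb +
\omega_n)/2} \xi \|_2 \leq \norm{w_A \xi}_2$. The norm of the term is
at most this. For~$Y$ the corresponding factor is~$e^{(\omega_1 +
\dotsb + \omega_k)/2} \leq w_B$. This proves Eq.~\eqref{eq-opnorm}.

By continuity, it suffices to check the remaining claims on product
tensors. The formulae for adjoints are immediate.
Equation~\eqref{eq-toeplitz} gives
\begin{align*}
X(f)\, X(g \otimes \zeta) \quad & = \quad
  X(f \otimes g \otimes \zeta) + \ip{f^\sharp}{g}\, X(\zeta) \enspace, \\
Y(g)\, Y(\xi \otimes f) \quad & = \quad
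  Y(\xi \otimes f \otimes g) + \ip{g^\flat}{f}\, Y(\xi) \enspace,
\end{align*}
and~$\ip{f^\sharp}{g} = \ip{g^\flat}{f} = f *_1 g$. The product
formulae follow by induction on the degree. The recursion also shows
that every Wick product is a polynomial in those of degree one.

For degree one, expand~$\alpha_c(z) = \sum_\mu e^{\mu z}
\alpha_{c,\mu}$ and~$\beta_c(z) = \sum_\mu e^{\mu z} \beta_{c,\mu}$ as
finite sums over real~$\mu$. We have~$f(\cdot + \mu)^\sharp =
e^{\mu/2} f^\sharp(\cdot - \mu)$ and~$f(\cdot - \mu)^\flat = e^{\mu/2}
f^\flat(\cdot + \mu)$. Taking Fourier transforms, we see that the block
of~$X(f)$ from~$\cA_0$ to~$\cA_1$ and the block of~$Y(f)$ from~$\cB_1$
to~$\cB_0$ are
\[
\sum_{c,\mu} \alpha_{c,\mu} \otimes G\big( f(\cdot + \mu) \otimes \ket{c} \big)
\qquad \text{and} \qquad
\sum_{c,\mu} \beta_{c,\mu}^\dagger \otimes H\big( f(\cdot - \mu) \otimes \ket{c} \big)
\enspace.
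\]
The opposite blocks are the adjoints of these expressions
for~$f^\sharp$ and~$f^\flat$, and the diagonal blocks vanish.
\end{proof}

Annihilation operators send~$\Omega$ to zero. So for~$\xi$ of
degree~$n$, the vectors~$X(\xi) \Psi_i$ and~$Y(\xi) \Psi_{1-i}$ have~$n$
particles, and their wave functions are, respectively,
\begin{equation}
\label{eq-wave}
\hat\xi(t_1,\dotsc,t_n) \otimes a_{c_1}(t_1) \dotsm a_{c_n}(t_n)\, \psi_i
\quad \text{and} \quad
\hat\xi(t_1,\dotsc,t_n) \otimes b_{c_n}(t_n) \dotsm b_{c_1}(t_1)\, \psi_{1-i}
\enspace.
\end{equation}
Both have norm~$\norm{\xi}_2$. In particular~$X$ and~$Y$ are injective.
It follows that~$*$ is associative, and that~$\sharp$ and~$\flat$
reverse products.

\section{Redistribution with constant communication}
\label{sec-const}

By Lemmas~\ref{lem-finite} and~\ref{lem-wick}, we would like
tensors~$\xi^{(1)}, \dotsc, \xi^{(m)}$ with components of odd degree
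such that
\begin{equation}
\label{eq-balance}
\sum_j (\xi^{(j)})^\sharp * \xi^{(j)} \quad = \quad 1 \quad = \quad
\sum_j \xi^{(j)} * (\xi^{(j)})^\flat \enspace.
\end{equation}
These equations do not involve the state~$\psi$. We solve them in a
space of holomorphic functions, whose norm controls the error.

Consider sequences~$\xi = (\xi_n)_{n \geq 0}$ in which~$\xi_0$ is a
scalar, and~$\xi_n$ is a tensor of degree~$n$ that extends
holomorphically to the tube~$\set{\omega + \ii y : \norm{y}_1 < 4}
\subset \complex^n$. The number~$4$ is chosen to lie between~$\pi$
and~$2\pi$. For~$S \in \set{A,B}$, let
\[
\norm{\xi_n}_S \;=\; \sup_{\norm{y}_1 < 4} \norm{ w_S \cdot \xi_n(\cdot + \ii y) }_2
\enspace, \qquad
\size{\xi}_S \;=\; \sum_{n \geq 0} 2^n \norm{\xi_n}_S \enspace.
\]
The sequences with~$\size{\xi}_S < \infty$ form a Banach space.
Contractions of such functions are holomorphic, since the mean value
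inequality in the free variables dominates the integrand locally
uniformly. We apply Eq.~\eqref{eq-contract} at each shift~$y$, keeping
the contracted variables real. Since~$\sum_k 4^{-k} = 4/3$, we get
\begin{equation}
\label{eq-banach}
\size{\xi * \zeta}_S \;\leq\; \tfrac43 \size{\xi}_S \size{\zeta}_S \enspace, \qquad
|\xi^\sharp|_A \;=\; \size{\xi}_A \enspace, \qquad
|\xi^\flat|_B \;=\; \size{\xi}_B \enspace.
\end{equation}
By Eq.~\eqref{eq-opnorm}, $\norm{X(\xi)} \leq \size{\xi}_A$
and~$\norm{Y(\xi)} \leq \size{\xi}_B$, so the identities in
Lemma~\ref{lem-wick} hold for these sequences too. We call~$\xi$
\emph{odd\/} or \emph{even\/} if all its non-zero components have
degrees of that parity.
\begin{lemma}
\label{lem-error}
If~$\xi$ is odd and~$\size{\xi}_A, \size{\xi}_B < \infty$, then
for~$i \in \set{0,1}$,
\[
\norm{ X(\xi) \Psi_i - Y(\xi) \Psi_{1-i} } \quad \leq \quad
  \sqrt{\delta}\, \size{\xi}_A \enspace.
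\]
\end{lemma}
\begin{proof}
Fix an odd~$n$ and the times~$t_1, \dotsc, t_n$. In
Eq.~\eqref{eq-wave}, replace~$a_{c_n}(t_n) \psi_i$
by~$b_{c_n}(t_n) \psi_{1-i}$ and move~$b_{c_n}(t_n)$ to the left of
Alice's operators. Next replace~$a_{c_{n-1}}(t_{n-1}) \psi_{1-i}$
by~$b_{c_{n-1}}(t_{n-1}) \psi_i$, and so on. After~$n$ steps we reach
the second product in Eq.~\eqref{eq-wave}. By Eq.~\eqref{eq-column},
the step that involves~$t_k$ changes the vector indexed
by~$(c_1, \dotsc, c_n)$ by~$\sqrt{2 h_{i_k}(t_k)}$ in norm, where~$i_k
\in \set{0,1}$ depends only on~$i$ and~$k$. Hence
\[
\norm{ X(\xi_n) \Psi_i - Y(\xi_n) \Psi_{1-i} } \quad \leq \quad
  \sum_{k=1}^n \left( 2 \int p_k(t)\, h_{i_k}(t)\, dt \right)^{1/2} \enspace,
\]
where~$p_k$ is the marginal of~$|\hat\xi_n|^2$ in the variable~$t_k$.

The Fourier transform of~$\xi_n(\cdot + \ii y)$ is~$e^{-y \cdot t}\,
\hat\xi_n(t)$~\cite[Chapter~III]{SW71}. Take~$y_k = \pm\pi$ and the
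other coordinates of~$y$ zero. Apply the Plancherel theorem in the
other variables, and the Cauchy--Schwarz inequality in~$\omega_k$.
As~$w_A \geq 1 + \size{\omega_k}$, this gives
\[
e^{2\pi |t|}\, p_k(t) \quad \leq \quad
  \frac{1}{2\pi} \int \frac{d\omega}{(1 + |\omega|)^2} \cdot \norm{\xi_n}_A^2
  \quad = \quad \frac{\norm{\xi_n}_A^2}{\pi} \enspace.
\]
By Lemma~\ref{lem-strip}, each of the~$n$ terms above is at
most~$\sqrt{\delta} \norm{\xi_n}_A$. Now sum over~$n$.
\end{proof}

The next lemma is the main step. We start from an approximate solution
of Eq.~\eqref{eq-balance} and multiply it on both sides, as in operator
scaling in the presence of a spectral gap~\cite{KLR21}. The two
equations hold in different Banach spaces, while each multiplier has to
belong to both. We arrange this by splitting the corrections according
to their total frequency~$\Sigma\omega$. A related frequency filter is
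used to obtain exact detailed balance in Gibbs samplers~\cite{CKG23}.
\begin{lemma}
\label{lem-balance}
There is an absolute constant~$\eta_0 > 0$ with the following property.
Let~$f$ be a scalar function of one variable with~$\norm{f}_2 = 1$
and~$\norm{f}_A, \norm{f}_B \leq \kappa$. Let~$x_j = m^{-1/2} f \otimes
\ket{j}$ for~$1 \leq j \leq m$. If~$\eta \defeq \kappa^2/\sqrt{m} \leq
\eta_0$, then Eq.~\eqref{eq-balance} has an odd solution with both
norms finite and
\[
|\xi^{(j)} - x_j|_A \quad = \quad O(\kappa^3/m) \qquad \text{for all } j \enspace.
\]
\end{lemma}
\begin{proof}
For even~$Z$, with scalar component~$Z_0$, define
\[
N_A(Z) \;=\; \sum_j x_j^\sharp * Z * x_j - Z_0 \enspace, \qquad
N_B(Z) \;=\; \sum_j x_j * Z * x_j^\flat - Z_0 \enspace.
\]
We first show that
\begin{equation}
\label{eq-gap}
\size{N_S(Z)}_S \quad \leq \quad 7 \eta \size{Z}_S \enspace,
\qquad S \in \set{A,B} \enspace.
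\end{equation}
Take~$S = A$; the other case is the same with~$\flat$ in place
of~$\sharp$. For~$n \geq 2$, the product~$x_j^\sharp * Z_n * x_j$ has
four terms, according to which of the two outer factors are contracted
with~$Z_n$. Fix one of the four types and a shift~$y$. By
Eq.~\eqref{eq-contract}, the term for each~$j$ has weighted norm at
most~$\kappa^2 \norm{Z_n}_A/m$. If an outer factor is not contracted,
it carries the index~$j$, so the~$m$ terms are orthogonal. Their sum
then has norm at most~$\eta \norm{Z_n}_A$. If both are contracted,
the~$j$th term depends only on the part of~$Z_n$ whose first index
is~$j$. These parts are orthogonal, so the Cauchy--Schwarz inequality
gives the same bound. For~$n = 0$, the contraction of~$x_j^\sharp$
with~$x_j$ contributes~$\sum_j \norm{x_j}_2^2\, Z_0 = Z_0$, which we
have subtracted, and the remaining terms are orthogonal. The four types
change the degree by~$2,0,0,-2$. Since~$4 + 1 + 1 + \frac14 \leq 7$,
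Eq.~\eqref{eq-gap} follows.

Consider the real Banach space of pairs~$(D,E)$ of even sequences
with~$D_0 = E_0 = 0$, $D^\sharp = D$, and~$E^\flat = E$, with
norm~$\size{D}_A + \size{E}_B$. Define
\[
P'(\omega) \;=\; \frac{D(\omega)}{1 + e^{\Sigma\omega/2}} \enspace, \qquad
Q'(\omega) \;=\; \frac{E(\omega)}{1 + e^{-\Sigma\omega/2}} \enspace.
\]
Since~$(1+e^z)^{-1} + (1+e^{-z})^{-1} = 1$, we have
\begin{equation}
\label{eq-split}
P' + (P')^\sharp \;=\; D \enspace, \qquad Q' + (Q')^\flat \;=\; E \enspace.
\end{equation}
For~$\size{\mathrm{Im}\, z} < 2$ we have~$\size{1 + e^z} \geq (\sin 2)
\max\set{1, \size{e^z}}$. So the multipliers are holomorphic on the
tubes. As~$w_B = e^{\Sigma\omega/2} w_A$, we get, for \emph{both\/}
choices of~$S$,
\[
\size{P'}_S \;\leq\; 2 \size{D}_A \enspace, \qquad
\size{Q'}_S \;\leq\; 2 \size{E}_B \enspace.
\]
Let~$P = 1 + P'$, $Q = 1 + Q'$, and~$\zeta_j = Q * x_j * P$. These
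sequences have both norms finite, and
\begin{align*}
\sum_j \zeta_j^\sharp * \zeta_j \quad & = \quad
  (Q^\sharp * Q)_0 \; P^\sharp * P + P^\sharp * N_A(Q^\sharp * Q) * P \enspace, \\
\sum_j \zeta_j * \zeta_j^\flat \quad & = \quad
  (P * P^\flat)_0 \; Q * Q^\flat + Q * N_B(P * P^\flat) * Q^\flat \enspace.
\end{align*}
Let~$\Phi(D,E)$ be the pair formed by these two sums with their scalar
components removed. The first sum is fixed by~$\sharp$ and the second
by~$\flat$, so~$\Phi$ maps our Banach space to itself.

By Eq.~\eqref{eq-split}, $P^\sharp * P = 1 + D + (P')^\sharp * P'$.
Since~$Q'_0 = 0$, we have~$(Q^\sharp * Q)_0 = 1 + ((Q')^\sharp *
Q')_0$. The second sum expands in the same way. Hence~$\Phi = \id + T$,
where~$T$ is a sum of a bounded number of real multilinear terms
in~$(D,E)$, of degree at most four. By Eqs.~\eqref{eq-banach}
and~\eqref{eq-gap}, each term either has degree at least two and
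norm~$O(1)$, or has norm~$O(\eta)$. So~$T(0)$ has norm~$O(\eta)$,
and~$T$ is~$O(r + \eta)$-Lipschitz on the ball of radius~$r \leq 1$.
For small enough~$\eta_0$, the map~$-T$ is therefore a strict
contraction of a ball of radius~$O(\eta)$ into itself. Its fixed point
satisfies~$\Phi(D,E) = 0$.

At this point both sums are scalars. The scalar component of each
is~$\lambda = \sum_j \sum_n \norm{(\zeta_j)_n}_2^2$, and the expansion
above shows that~$\lambda = 1 + O(\eta)$. So~$\xi^{(j)} =
\zeta_j/\sqrt{\lambda}$ solves Eq.~\eqref{eq-balance},
and~$|\xi^{(j)} - x_j|_A = O(\eta \size{x_j}_A) = O(\kappa^3/m)$.
\end{proof}

It remains to choose~$f$. A longer message allows a wider range of
frequencies, and so a Fourier transform that is more concentrated
near~$t = 0$.

\medskip

\begin{proofof}{Theorem~\ref{thm-const}}
Let~$q \geq 10$, $m = 2^q$, and~$\ell = q/10$. Convolve the indicator
function of~$[-\ell,\ell]$ with the standard Gaussian density. The
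result has squared~$L^2$ norm of order~$\ell$; let~$f$ be its
normalization. Then~$f$ is entire, and~$\size{f(\omega + \ii y)} \leq
e^{y^2/2} f(\omega)$. In one variable both weights are at
most~$2e^{|\omega|}$, so we may take~$\kappa = O(e^\ell)$. Further,
\[
|\hat f(t)|^2 \quad = \quad O\left( \frac{e^{-t^2}}{\ell\, t^2} \right)
  \quad = \quad O\left( \frac{1}{\ell \sinh^2 \pi t} \right) \enspace.
\]
Both~$\kappa^2/\sqrt{m}$ and~$\kappa^3/\sqrt{m}$ are~$O(e^{-q/25})$. So
Lemma~\ref{lem-balance} applies for all~$q \geq q_0$, where~$q_0$ is an
absolute constant.

Apply Lemma~\ref{lem-finite} to the appropriate blocks
of~$X(\xi^{(j)})$ and~$Y(\xi^{(j)})$. By Eq.~\eqref{eq-balance} and
Lemma~\ref{lem-wick}, the first two terms vanish. In the third term,
write~$\xi^{(j)} = x_j + (\xi^{(j)} - x_j)$. We use
Eq.~\eqref{eq-wave} and Lemma~\ref{lem-strip} for the first part, and
Lemma~\ref{lem-error} for the second:
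\[
\Delta_0(m) \quad \leq \quad
  \left( 2 \int |\hat f(t)|^2\, h_0(t)\, dt \right)^{1/2}
  + O\left( \frac{\sqrt{\delta}\, \kappa^3}{\sqrt{m}} \right)
  \quad = \quad O\left( \sqrt{\delta/q} \right) \enspace.
\]
The upper bound follows from Eq.~\eqref{eq-error}. For later use, we
note that~$\sum_j |\xi^{(j)}|_A^2 = O(1)$ when~$q = q_0$. So
Lemmas~\ref{lem-finite} and~\ref{lem-error} also give
\begin{equation}
\label{eq-reverse}
\Delta_1(2^{q_0})^2 \quad = \quad O(\delta) \enspace.
\end{equation}

For the lower bound, let~$k = 2q+1$ and~$p = \min\set{1,\delta/(3q)}$.
With probability~$p$, let~$R$ and~$C$ hold the same uniformly
random~$k$-bit string, and let~$B$ hold~$1$. Otherwise let~$R$ and~$C$
hold a blank symbol, and let~$B$ hold~$0$. Let~$A$ purify this state.
Then~$\sI(R:C|B) = pk \ln 2 \leq \delta$. Given that~$R$ holds a string,
Bob's state~$\sigma$ before the message does not depend on the string.
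His state with the message is at most~$2^q\, \id \otimes \sigma$ in the
L\"owner order, an operator of trace~$2^{2q}$. So he outputs the string
with probability at most~$2^{2q-k} = 1/2$ (cf.~\cite{NS06}). As~$R$
and~$C$ always agree in~$\psi$, the error is at least~$p/2$.
\end{proofof}

\section{Redistribution with no communication}
\label{sec-zero}

For~$m = 1$ we cannot rely on Eq.~\eqref{eq-gap}. Instead, each party
applies the sign of a self-adjoint Wick product of degree one. This is
a form of rounding by the polar part of a Gaussian matrix
(cf.~\cite{BKS16}). Self-adjointness requires~$f^\sharp = f$ for Alice
and~$f^\flat = f$ for Bob. These conditions are nearly compatible
when~$f$ is concentrated near zero, that is, when~$\hat f$ is spread
over a long time interval. Lemma~\ref{lem-strip} permits an interval of
length proportional to~$L$.

\medskip

\begin{proofof}{Theorem~\ref{thm-zero}}
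Let~$m = 1$ and~$T = L/(4\pi)$. By increasing~$c_2$, we may assume
that~$T$ exceeds any given absolute constant. Let~$\hat f$ be the
convolution of~$\max\set{0, 1 - |t|/T}$ with the standard Gaussian
density, normalized in~$L^2$. Then~$f(\omega)$ is a positive multiple
of~$e^{-\omega^2/2}\, \omega^{-2} \sin^2(T\omega/2)$. Let~$\Lambda =
\int \cosh(\omega/2) f(\omega)^2\, d\omega \geq 1$. We have
\[
\Lambda - 1 \quad = \quad
  \frac{ \int (\cosh(\omega/2) - 1)\, e^{-\omega^2} \omega^{-4} \sin^4(T\omega/2)\, d\omega }
       { \int e^{-\omega^2} \omega^{-4} \sin^4(T\omega/2)\, d\omega }
  \quad = \quad O(T^{-2}) \enspace,
\]
as the numerator is~$O(T)$ and the denominator is of order~$T^3$. The
unit vectors~$f_A = \Lambda^{-1/2} e^{\omega/4} f$ and~$f_B =
\Lambda^{-1/2} e^{-\omega/4} f$ satisfy~$f_A^\sharp = f_A$
and~$f_B^\flat = f_B$. Put
\[
k(t) \;=\; \overline{\hat f_B(t)}\, \hat f_A(t)
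  \;=\; \Lambda^{-1} \hat f(t + \ii/4)^2 \enspace,
\qquad M \;=\; \int k(t)\, W(\ii t)\, dt \enspace.
\]
Then~$\int \size{k} = 1$ and~$\int k = 1/\Lambda$, so~$\norm{M} \leq
1$. The Gaussian tail gives~$\size{k(t)} = O(e^{2\pi(T - |t|)})$.
Since~$\size{1 - \bra{\psi} W(\ii t) \ket{\psi}}^2 \leq 2 h_0(t)$,
Lemma~\ref{lem-strip} implies
\begin{equation}
\label{eq-gamma}
\size{1 - \bra{\psi} M \ket{\psi}} \quad \leq \quad
  1 - \frac{1}{\Lambda} + \left( 2 \int \size{k} h_0 \right)^{1/2}
  \quad = \quad O(T^{-2} + \delta^{1/4}) \enspace.
\end{equation}
So the left hand side is at most~$\gamma$, where~$\gamma \leq 1/2$ is an
absolute constant times~$L^{-2}$.

Next we show that~$\int k(t)\, W(\frac12 + \ii t)^\dagger\, dt =
M^\dagger$. The function
\[
K(\mu) \quad = \quad \int k(t)\, e^{\ii \mu t}\, dt \quad = \quad
  \frac{e^{\mu/4}}{\Lambda} \int f(\omega) f(\omega + \mu)\, d\omega
\]
is real and satisfies~$e^{\mu/2} K(-\mu) = K(\mu)$. With~$W(z) =
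\sum_\mu e^{\mu z} W_\mu$, both sides of the claimed identity
equal~$\sum_\mu K(\mu) W_\mu^\dagger$. Now let~$n = 2p+1$, and take the
inner product of the wave functions in Eq.~\eqref{eq-wave}. The sum
over~$c_1, \dotsc, c_n$ produces the alternating product~$W(\ii t_1)
W(\frac12 + \ii t_2)^\dagger \dotsm W(\ii t_n)$. Therefore
\[
o_n \quad \defeq \quad
\ip{ Y(f_B^{\otimes n}) \Psi_1 }{ X(f_A^{\otimes n}) \Psi_0 }
  \quad = \quad \bra{\psi} M (M^\dagger M)^p \ket{\psi} \enspace.
\]
We have~$0 \preceq \id - (M^\dagger M)^p \preceq p\, (\id - M^\dagger
M)$. The quadratic form of~$\id - M^\dagger M$ is at most~$1 -
\norm{M\psi}^2 \leq 2\gamma$ on~$\psi$, and at most~$1 - \|M^\dagger
\psi\|^2 \leq 2\gamma$ on~$M^\dagger \psi$. By the Cauchy--Schwarz
inequality, $\size{o_1 - o_n} \leq 2p\gamma$. Hence
\begin{equation}
\label{eq-overlap}
1 - \mathrm{Re}\, o_n \quad \leq \quad \min\set{2, n\gamma} \enspace.
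\end{equation}

By the recursion in Lemma~\ref{lem-wick}, $X(f_A^{\otimes n}) =
U_n(X(f_A))$ and~$Y(f_B^{\otimes n}) = U_n(Y(f_B))$,
where~$U_n(2\cos\vartheta) = \sin((n+1)\vartheta)/\sin\vartheta$. These
are the orthonormal polynomials of the semicircle law on~$[-2,2]$. Wick
products of positive degree have zero expectation in the vacuum. So the
self-adjoint operators~$X(f_A)$ and~$Y(f_B)$ have the semicircle
distribution in each of the states~$\Psi_0, \Psi_1$. The sign function
has the expansion~$\sum_{n \text{ odd}} s_n U_n$, where
\[
\size{s_n} \quad = \quad
  \frac{4}{\pi} \size{ \int_0^{\pi/2} \sin((n+1)\vartheta) \sin\vartheta \, d\vartheta }
  \quad = \quad \frac{2}{\pi} \left( \frac1n + \frac{1}{n+2} \right) \enspace.
\]
Take odd real polynomials~$P$ that converge to the sign function
in~$L^4$ of the semicircle law. Apply Lemma~\ref{lem-finite} to the
blocks of~$P(X(f_A))$ and~$P(Y(f_B))$. The first two terms tend to zero.
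Vectors with different numbers of particles are orthogonal, so in the
limit
\[
\Delta_0(1)^2 \quad \leq \quad
  2 \sum_{n \text{ odd}} s_n^2\, (1 - \mathrm{Re}\, o_n)
  \quad = \quad O\left( \gamma \ln \frac{1}{\gamma} \right)
  \quad = \quad O\left( \frac{\ln L}{L^2} \right) \enspace,
\]
by Eq.~\eqref{eq-overlap}. The theorem follows from
Eq.~\eqref{eq-error}. Exchanging~$\Psi_0$ and~$\Psi_1$ replaces~$o_n$
by its complex conjugate, so the same bound holds for~$\Delta_1(1)^2$.
\end{proofof}

If we look only at Bob's side, we obtain recovery maps that discard a
bounded number of qubits, or none. They use a catalyst~$\tau$, which is
returned nearly unchanged and nearly uncorrelated with the recovered
state.
\begin{corollary}
\label{cor-recovery}
There is an absolute constant~$c_3$ with the following property.
Let~$\rho_{RBC}$ be a finite dimensional state with~$\sI(R:C|B) \leq
\delta$, where~$0 < \delta \leq 1/16$, and let~$L = \ln(1/\delta)$.
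There are finite dimensional spaces~$\cE \subseteq \cE'$, a
state~$\tau$ on~$\cE$, and a channel~$\cR$ from~$B \otimes \cE$ to~$B
\otimes C \otimes \cE'$ with at most~$2^{q_0}$ Kraus operators, such
that
\[
\sF\big( \cR(\rho_{RB} \otimes \tau),\; \rho_{RBC} \otimes \tau \big)
  \quad \geq \quad 1 - c_3\, \delta \enspace.
\]
The same holds with~$\cR$ an isometry if we replace~$c_3 \delta$
by~$c_3 (\ln L)/L^2$.
\end{corollary}
\begin{proof}
Purify~$\rho_{RBC}$ with a register~$A$. Take nearly
optimal~$U,V,\theta$ in the definition of~$\Delta_1(m)$. Let~$\tau$ be
Bob's marginal of~$\theta$, and let~$\cR$ apply~$V$ and
discard~$\complex^m$. When we trace out Alice's registers
and~$\complex^m$, the vector~$U(\psi_1 \otimes \theta)$
gives~$\rho_{RBC} \otimes \tau$, and~$V(\psi_0 \otimes \theta)$
gives~$\cR(\rho_{RB} \otimes \tau)$. The claims follow from the
monotonicity of fidelity, Eq.~\eqref{eq-reverse}, and the bound
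on~$\Delta_1(1)$.
\end{proof}

We turn to the lower bound. For~$T \in \reals$ and quantum
states~$\sigma_0, \sigma_1$, let
\[
\chi_T(\sigma_0,\sigma_1) \quad \defeq \quad
  \tr\; \sigma_1^{1/2 + \ii T} \sigma_0^{1/2 - \ii T} \enspace,
\]
where the powers vanish on the kernels. This quantity does not change
when we tensor both states with a common state, or apply the same
isometry to both. It is also continuous, uniformly in the dimension.
\begin{lemma}
\label{lem-invariant}
Let~$\sigma = \frac12 \sum_{x \in \set{0,1}} \ket{x}\bra{x} \otimes
\sigma_x$ and~$\pi = \frac12 \sum_{x \in \set{0,1}} \ket{x}\bra{x}
\otimes \pi_x$, where~$\sigma_x,\pi_x$ are quantum states.
If~$\sF(\sigma,\pi) \geq 1 - \eps$, then
\[
\size{ \chi_T(\sigma_0,\sigma_1) - \chi_T(\pi_0,\pi_1) }^2
  \quad \leq \quad 8 (1 + 4T^2)\, \eps \enspace.
\]
\end{lemma}
\begin{proof}
By the H\"older inequality, $\sF(\sigma,\pi) \leq \| \sigma^{1/4}
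\pi^{1/4} \|_2^2 = \tr \sqrt{\sigma} \sqrt{\pi}$. So the
numbers~$d_x = \norm{\sqrt{\sigma_x} - \sqrt{\pi_x}}_2$
satisfy~$(d_0^2 + d_1^2)/2 \leq 2\eps$, and~$(d_0 + d_1)^2 \leq 8\eps$.
The functions~$s \mapsto s^{1 \pm 2\ii T}$
are~$\sqrt{1+4T^2}$-Lipschitz on~$[0,\infty)$. Expanding in the
eigenbases of the two operators, we get~$\| \sigma_x^{1/2 \pm \ii T} -
\pi_x^{1/2 \pm \ii T} \|_2 \leq \sqrt{1+4T^2}\, d_x$. All these powers
have Hilbert--Schmidt norm one. So the two values of~$\chi_T$ differ by
at most~$\sqrt{1+4T^2}\, (d_0 + d_1)$.
\end{proof}

We now construct two states for which discarding one qubit hardly
affects their relative entropy, but reverses the sign of~$\chi_T$.

\medskip

\begin{proofof}{Theorem~\ref{thm-converse}}
For~$0 \leq k \leq 2n$, let~$\vartheta_k = (k-n)/n$ and~$p_k = 1/(1 +
e^{\vartheta_k})$. By a theorem of Wendroff~\cite{Wendroff61}, any two
strictly interlacing sets of~$n+1$ and~$n$ real numbers are the spectra
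of a real symmetric tridiagonal matrix and of its leading~$n \times n$
submatrix. Let~$J$ and~$J'$ be such matrices for the~$p_k$ with even~$k$
and with odd~$k$, respectively.

Represent~$n+1$ fermionic modes~$\mathsf{c}_1, \dotsc,
\mathsf{c}_{n+1}$ on~$n+1$ qubits by the Jordan--Wigner transformation.
Let~$B$ be the first~$n$ qubits and~$C$ the last. Let~$\sigma_0$ be the
quasi-free state with covariance matrix~$J$, that is, the Gibbs state
of~$\sum_{j,k} [\ln (J^{-1} - \id)]_{jk}\, \mathsf{c}_j^\dagger
\mathsf{c}_k$ at inverse temperature one. Let~$\sigma_1 = \Gamma
\sigma_0 \Gamma$, where~$\Gamma = \mathsf{c}_1 + \mathsf{c}_1^\dagger$
flips the first qubit. Let~$\psi$ purify~$\rho_{RBC} = \frac12 \sum_x
\ket{x}\bra{x} \otimes \sigma_x$. By the Wick theorem, the
marginal~$\sigma'_0$ of~$\sigma_0$ on~$B$ is the quasi-free state with
covariance matrix~$J'$. The marginal of~$\sigma_1$ is~$\sigma'_1 =
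\Gamma \sigma'_0 \Gamma$.

For even~$k$, let~$v_k$ be the squared first coordinate of the unit
eigenvector of~$J$ with eigenvalue~$p_k$. Define~$v_k$ for odd~$k$ in
the same way from~$J'$. Each of the two families sums to one. An
eigenmode~$\mathsf{d}$ with occupation~$p_k$ satisfies~$\sigma_0^z\,
\mathsf{d}\, \sigma_0^{-z} = e^{\vartheta_k z}\, \mathsf{d}$.
Expanding~$\Gamma$ in eigenmodes gives
\begin{equation}
\label{eq-twopoint}
\tr\; \sigma_1^z \sigma_0^{1-z} \quad = \quad
  \sum_{k \text{ even}} v_k \left( p_k e^{\vartheta_k z} + (1-p_k) e^{-\vartheta_k z} \right)
  \quad = \quad
  \sum_{k \text{ even}} v_k\, \frac{\cosh (\vartheta_k (z - \frac12))}{\cosh(\vartheta_k/2)}
  \enspace.
\end{equation}
The same holds for~$\sigma'_0,\sigma'_1$, with the sum over odd~$k$.

Let~$y_k = 1 - 2p_k = \tanh(\vartheta_k/2)$, so that~$\size{y_k} \leq
1/2$. Differentiating Eq.~\eqref{eq-twopoint} at~$z = 1$, we get
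\[
\sS(\sigma_1 \| \sigma_0) \quad = \quad
  \sum_{k \text{ even}} v_k\, y_k \ln \frac{1+y_k}{1-y_k}
  \quad = \quad \sum_{j \geq 1} \frac{2}{2j-1} \left[ (\id - 2J)^{2j} \right]_{11} \enspace,
\]
and similarly for~$\sS(\sigma'_1 \| \sigma'_0)$ with~$J'$. A closed walk
on a path that starts at vertex~$1$ and has fewer than~$2n$ steps does
not reach vertex~$n+1$. So the terms with~$j < n$ agree. In the other
terms, the matrix entries lie in~$[0, 4^{-j}]$. Hence the two relative
entropies differ by at most~$\frac23 \sum_{j \geq n} 4^{-j} \leq
4^{-n}$. Now~$\sI(R:BC) = \frac12 \sS(\sigma_1 \| \sigma_0) -
\sS(\rho_{BC} \| \sigma_0)$, and the analogous identity holds
for~$\sI(R:B)$. Since~$\sS(\rho_B \| \sigma'_0) \leq \sS(\rho_{BC} \|
\sigma_0)$, we conclude that~$\sI(R:C|B) \leq 4^{-n}$.

Take~$T = \pi n$, so that~$\cos(T \vartheta_k) = (-1)^{k-n}$. By
Eq.~\eqref{eq-twopoint}, $\chi_T(\sigma_0,\sigma_1)$
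and~$\chi_T(\sigma'_0,\sigma'_1)$ are real and have opposite signs. Each
has absolute value at least~$1/\cosh(1/2) \geq 7/8$.

Consider a protocol with no communication and error~$\eps$. After
purification, the shared state is pure and the two parties apply
isometries. The final vector has squared overlap~$1-\eps$ with~$\psi
\otimes \theta'$ for some unit vector~$\theta'$. Tracing out Alice's
registers, we get states~$\tau,\tau'$ and an isometry~$V$ on Bob's side
with
\[
\sF\big( V (\rho_{RB} \otimes \tau) V^\dagger,\; \rho_{RBC} \otimes \tau' \big)
  \quad \geq \quad 1 - \eps \enspace.
\]
By Lemma~\ref{lem-invariant} and the invariance of~$\chi_T$, we
have~$(7/4)^2 \leq 8 (1 + 4\pi^2 n^2)\, \eps$. So~$\eps \geq 1/(110\,
n^2)$.
\end{proofof}

The last step uses only Bob's isometry. So the second part of
Corollary~\ref{cor-recovery} is also optimal up to the
factor~$O(\ln L)$, even if the catalyst may end in a different state.

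\section{Conclusion}

We determined, up to a constant factor, the worst case error of
one-shot state redistribution in terms of conditional mutual
information, for all messages longer than an absolute constant. We also
determined the error without communication, up to a doubly logarithmic
factor. A small conditional mutual information therefore implies that
the register~$C$ can be moved by local operations on shared
entanglement, in any dimension. In contrast with the case of no side
information, the resulting error is not bounded by any power of the
information.

Three questions remain open. The constant~$q_0$ given by our proof is
large, and we do not know whether a single qubit already gives an error
polynomial in~$\delta$. We do not know whether the factor~$\ln L$ in
Theorem~\ref{thm-zero} is needed. Finally, our protocols come from a
limiting argument, and we have not bounded their entanglement or their
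circuit size.

\end{document}
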